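# From one population to every subgroup: oracle recovery of multiple Gaussian sequences and functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** Pooling noisy curves allows them to be recovered almost as well as if their covariance were known, provided that they come from one population. We remove this proviso. For $n$ arbitrary smooth curves of effective dimension $d$, we construct a single estimator on which no linear filter can appreciably improve, except for a small number of curves. It therefore matches the oracle of every sufficiently large subgroup, although memberships, means and Karhunen–Loève bases are all unknown. The optimal number of exceptions is of order $d$ when $n\geq d$ is subexponential in $d$. Our main result is a one-pass, polynomial time procedure with $O(d^L+n/d^L)$ exceptions, for any chosen integer $L$. This is optimal for $d\lesssim n\lesssim d^2$ and is of order $\sqrt n$ for $n\asymp d^{2L}$. A low degree bound indicates that $\sqrt n$ is a computational barrier. As a consequence, mixtures of polynomially many Gaussian processes can be recovered at the Bayes risk, to first order, in polynomial time and without separation conditions. The procedure extends to functional data with random design and non-Gaussian errors.

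*Keywords*: Compound decision; Conditional risk; Empirical Bayes; Functional data; Hidden subgroups; Sum of squares

## 1. Introduction

The multiple Gaussian sequence model (GSM) consists of $n$ experiments

$$Y_{ik}=\theta_{ik}+\sigma m^{-1/2}z_{ik},\qquad k\in\mathbb N,\quad i=1,\ldots,n, \tag{1}$$

with independent standard normal $z_{ik}$. It idealizes the functional data model

$$y_{ij}=f_i(t_{ij})+e_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m, \tag{2}$$

where $\theta_i=(\theta_{ik})_k$ holds the coefficients of $f_i$ in an orthonormal basis. Put $\varepsilon^2=\sigma^2/m$. If the effects have known mean and covariance $\Sigma$, with eigenvalues $\lambda_k$, the best linear recovery applies the filter $\Sigma(\Sigma+\varepsilon^2I)^{-1}$ to the centred data. Its average risk is

$$\mathcal R^*(\Sigma)=\sum_k\frac{\lambda_k\varepsilon^2}{\lambda_k+\varepsilon^2}. \tag{3}$$

Koudstaal and Yao (2018) asked what pooling guarantees conditionally on the effects. For a sample from one Gaussian population, their Stein rule matches the best diagonal filter on all curves simultaneously. This gives risk (3) when the working basis is the Karhunen–Loève (KL) basis. A curve from outside the population is guaranteed the minimax rate up to a logarithmic factor. Theory for estimated KL bases likewise concerns a common covariance (Yao *et al.*, 2005; Gajardo *et al.*, 2021; Yan and Yao, 2026).

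Samples often contain unrecorded subgroups, each with its own modes of variation. A filter fitted to the whole sample can be much worse for a minority than the minority's own oracle. Deciding which experiments to pool is an old difficulty in Stein estimation (Efron and Morris, 1973; George, 1986). We ask whether the decision can be avoided: can one estimator attain risk (3) for *every* large subset of the curves, with $\Sigma$ the covariance of that subset?

Several literatures address parts of this question. Nonparametric empirical Bayes methods allow heterogeneity, but their general regret bounds grow exponentially with dimension (Saha and Guntuboyina, 2020). Blanchard *et al.* (2024) pool high dimensional means through convex combinations, which exploits proximity between effects. Multigroup learning protects many subgroups, provided that membership is observable (Hébert-Johnson *et al.*, 2018; Blum and Lykouris, 2020). List decoding finds a hidden subgroup under distributional assumptions on it (Charikar *et al.*, 2017; Ivkov and Kothari, 2022). For mixtures of $K$ Gaussians with general covariances, the score matching method of Chen *et al.* (2024) learns the whole distribution, which is more than recovery requires, in time $d^{\mathrm{poly}(K)}$. We know of no efficient method that competes with the linear oracles of all hidden subgroups of arbitrary effects.

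Our first contribution is to determine the statistical price of such a guarantee. With $d$ the effective dimension of a curve, subgroups of size $s\gg d$ can all be served at once, provided that $\log(n/s)\ll d$. This is possible because a curve carries far more information than is needed to name its subgroup.

The second and main contribution is an efficient procedure. Each curve is soft thresholded in a norm that is learned from the preceding curves by convex programming. No clustering is attempted, and the subgroups need not be identifiable. For any fixed $L$, the procedure serves all subgroups of size $s\gg d^L+n/d^L$ in polynomial time. These may form a polynomially small fraction of the sample, and the remaining curves are unrestricted.

Section 2 presents the estimators, their risks and the lower bounds. Section 3 treats model (2), and Section 4 discusses a further application and open questions. Proofs are collected in Section 5.

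## 2. Multiple Gaussian sequences with hidden subgroups

### 2.1. Problem setting and objective

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $0/0=0$. The effects $\theta_1,\ldots,\theta_n\in l_2$ are fixed, so $\mathcal R_i(\hat\theta)=\mathbf E\|\hat\theta_i-\theta_i\|^2$ is a conditional risk. Estimators may be randomized. Define

$$\Theta_\alpha=\Big\{\theta\in l_2:\sum_{k>l}\theta_k^2\leq B^2l^{-2\alpha}\text{ for all }l\geq1\Big\},\qquad d=m^{1/(2\alpha+1)},\qquad \rho=d/m=d^{-2\alpha}.$$

The minimax risk for one curve in $\Theta_\alpha$ is of order $\rho$.

A *linear rule* is a map $Y\mapsto AY+\mu$, where $\mu\in l_2$, $\|A\|\leq1$ and $\|A\|_F<\infty$. The oracle of any population or subgroup has this form. The conditional risks of such a rule are

$$\mathcal R_i(A,\mu)=\|A\theta_i+\mu-\theta_i\|^2+\varepsilon^2\|A\|_F^2. \tag{4}$$

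We assess an estimator by its *number of exceptions* at tolerance $\eta>0$:

$$\mathcal E_\eta(\hat\theta)=\sup_{\theta_1,\ldots,\theta_n\in l_2}\ \sup_{(A,\mu)}\ \#\{i:\theta_i\in\Theta_\alpha,\ \mathcal R_i(\hat\theta)>\mathcal R_i(A,\mu)+\eta\rho\}. \tag{5}$$

The competing rule may be chosen with knowledge of all the effects. A subgroup much larger than $\mathcal E_\eta$ thus has almost no members who would gain appreciably from its oracle. The criterion resembles proportional fairness in clustering (Chen *et al.*, 2019).

We use the standard device of splitting Gaussian observations (Nemirovski, 2000). Given $\tau\in(0,1/8]$, replace $Y_i$ by independent Gaussian sequences $X_i,V_i,W_i$, each with mean $\theta_i$. The co-ordinate variance is $\varepsilon^2/(1-2\tau)$ for $X_i$, and $v=\varepsilon^2/\tau$ for $V_i$ and $W_i$. They are generated from their conditional law given $(1-2\tau)X_i+\tau V_i+\tau W_i=Y_i$, which is free of $\theta_i$.

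In the next two subsections the effects lie in $\mathbb R^p$, and $\xi_i=V_i-\theta_i$.

### 2.2. An oracle inequality for all subgroups

We first ignore computation. A *proposal* $F$ consists of a fixed subset $S_F\subseteq\{1,\ldots,n\}$ and estimates $a_i^F$, $i\in S_F$, which are arbitrary functions of $X_1,\ldots,X_n$. Take finitely many proposals, with fixed positive weights $w_0(F)$ of total at most 1.

For $i=1,\ldots,n$, let $\pi_i$ be the normalization of $w_{i-1}$ on $\{F:i\in S_F\}$, and set

$$\hat\pi_i(F)\propto\pi_i(F)\exp\{-\|V_i-a_i^F\|^2/(4v)\},\qquad \hat\theta_i=\sum_F\hat\pi_i(F)a_i^F. \tag{6}$$

Put $w_i(F)=w_{i-1}(F)\hat\pi_i(F)/\pi_i(F)$ if $i\in S_F$, and leave the other weights unchanged. If no proposal contains $i$, put $\hat\theta_i=0$.

**Theorem 1.** For all effects and every proposal $F$,

$$\sum_{i\in S_F}\mathcal R_i(\hat\theta)\leq\sum_{i\in S_F}\mathbf E\|a_i^F-\theta_i\|^2+4v\log\{1/w_0(F)\}.$$

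For example, let every non-empty subgroup nominate any method, and give a subgroup of size $s$ the weight $2^{-s}\binom ns^{-1}$. Each subgroup then loses at most $4v\log(2en/s)$ per member, relative to running its method on the copies $X_i$.

Theorem 1 combines the risk identity of Leung and Barron (2006) with the specialist update of Freund *et al.* (1997). Used over all subgroups, it requires exponentially many weights.

### 2.3. Polynomial time recovery by a learned threshold

Suppose that an estimate fits little noise and that its residual is nearly orthogonal to $AX_i$. Then the filter $A$ cannot improve much on it. We therefore seek residuals that are nearly orthogonal to the output of every filter, for most curves.

A prior on filters measures such correlations through its moments. After each curve, we move the prior towards the filters that still correlate with the residual. Only moments of one fixed order are needed, so the prior can be replaced by a sum-of-squares relaxation (Lasserre, 2001).

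We allow general inputs $X_i\in\mathbb R^q$ and put $x_i=X_i/\|X_i\|$. Fix an integer $L\geq1$ and a number $T>0$, which acts as the degrees of freedom available to one curve.

Let $U$ be a $p\times q$ matrix of indeterminates. A *pseudoexpectation* is a linear functional $\tilde{\mathbf E}$ on homogeneous polynomials of degree $2L$ in $U$ that is non-negative on squares. It is determined by its moment matrix

$$M=\tilde{\mathbf E}\{U^{\otimes L}(U^{\otimes L})^{\mathrm T}\}.$$

We regard $M$ as an operator on the symmetric tensors of order $L$ over $\mathbb R^{p\times q}$, a space of dimension at most $(pq)^L$. The moment matrices form the intersection of a linear subspace with the positive semidefinite cone. Let $\mathcal M_i$ consist of those satisfying the linear constraint $\tilde{\mathbf E}\|Ux_i\|^{2L}\leq1$.

Start from $H_0=q^{L/2}I$ and process the curves in any fixed order.

*Step 1 (norm).* Compute

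$$M_i=\mathop{\arg\min}_{M\in\mathcal M_i}\{\operatorname{tr}(H_{i-1}M)-2\operatorname{tr}(M^{1/2})\}. \tag{7}$$

With $\tilde{\mathbf E}_i$ the corresponding pseudoexpectation, put $N_i(r)=(\tilde{\mathbf E}_i\langle r,Ux_i\rangle^{2L})^{1/(2L)}$.

*Step 2 (threshold).* Let $r_i$ be the Euclidean projection of $V_i$ on $\{r:N_i(r)\leq T^{-1/2}\|V_i\|\}$. Report $\hat\theta_i=V_i-r_i$.

*Step 3 (update).* With $u_i=r_i/\|V_i\|$ and $g_i=(u_ix_i^{\mathrm T})^{\otimes L}$, set

$$H_i=M_i^{-1/2}-\tfrac12T^{L/2}g_ig_i^{\mathrm T}.$$

The first lemma controls the noise that is fitted in step 2.

**Lemma 1.** The function $N_i$ is a seminorm, $\|u_i\|\leq1$, and $\mathbf E_zN_i(z)^2\leq L$ for $z\sim N(0,I_p)$. For every $a\in\mathbb R^p$,

$$\|\hat\theta_i-\theta_i\|^2\leq\|a-\theta_i\|^2+\tfrac18TN_i(\xi_i)^2+2\langle r_i-\xi_i,a\rangle. \tag{8}$$

The second lemma is deterministic and controls all filters at once.

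**Lemma 2.** For any data, the matrices $M_i$ and $H_i$ exist and are positive definite. Moreover,

$$\sup_{\|A\|\leq1}\sum_{i=1}^n\langle u_i,Ax_i\rangle^{2L}\leq\Gamma:=2nT^{-L}+4(p^2q/T)^{L/2}. \tag{9}$$

Normality is not needed to combine the lemmas. The following condition suffices, and it holds for the Gaussian copies.

*Condition 1.* The error $\xi_i$ has mean 0 and is independent of $(X_1,\ldots,X_i,V_1,\ldots,V_{i-1})$. For every seminorm $N$ it satisfies $\mathbf EN(\xi_i)^2\leq v\,\mathbf EN(z)^2$. Also, $\mathbf E\|X_i\|^2<\infty$.

**Theorem 2.** For all effects and every $p\times q$ matrix $A$, there are numbers $\gamma_i\geq0$ with $\sum_{i=1}^n\gamma_i^{2L}\leq\|A\|^{2L}\Gamma$ such that

$$\mathcal R_i(\hat\theta)\leq\mathbf E\|AX_i-\theta_i\|^2+\tfrac18LTv+2\gamma_i(\mathbf E\|X_i\|^2\,\mathbf E\|V_i\|^2)^{1/2}$$

for every $i$ satisfying condition 1.

When $q=p$ and $T$ is a small fixed multiple of $p$, the middle term is a small fraction of the noise energy, and $\Gamma\asymp p^L+n/p^L$.

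*Remark 1.* Each curve requires two convex programmes of size $(pq)^{O(L)}$, and only $H_i$ is stored. As usual, we count their solution as polynomial time for fixed $L$. The risk bounds use the solutions through feasibility and first-order optimality inequalities, so numerical errors in those inequalities enter additively.

*Remark 2.* Step 2 is soft thresholding in a general norm, as in Bhaskar *et al.* (2013). Convex relaxations were used for denoising by Chandrasekaran and Jordan (2013), and sum-of-squares norms for unsupervised learning by Hazan and Ma (2016). The square-root regularizer and its rank 1 analysis come from spectral sparsification (Allen-Zhu *et al.*, 2015). The new step is to couple these devices. Thresholding forces $g_i^{\mathrm T}M_ig_i\leq T^{-L}$ for arbitrary data, and the update turns this into the uniform bound (9).

### 2.4. Adaptive conditional risks for all subgroups

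We return to model (1), with $\alpha$ unknown in $[\alpha_0,\alpha_1]\subset(0,\infty)$. Put $Q=\lceil2/\tau^2\rceil$. For each $h\in\{1,2,4,\ldots\}$ with $h\leq m^{1/(2\alpha_0+1)}$, divide the co-ordinates into three blocks:

$$k\leq h,\qquad h<k\leq Qh,\qquad k>Qh.$$

Superscripts indicate the blocks. Form the two candidates

$$(X_i^{(1)},0,0)\qquad\text{and}\qquad(X_i^{(1)},\tilde\theta_i,0), \tag{10}$$

where $\tilde\theta_i$ is a pooled estimate on the middle block, whose dimension is $p=(Q-1)h$. Among the candidates for all $h$, curve $i$ selects the one that minimizes $\|a\|^2-2\langle W_i,a\rangle$.

We consider two choices of $\tilde\theta_i$.

(a) The estimator $\hat\theta^{\mathrm{EW}}$ uses rule (6). The proposals are the pairs $(S,A)$, with estimates $AX_i^{(2)}$ for $i\in S$. Here $A$ ranges over a $\delta$-net $\mathcal A$ of $\{\|A\|\leq2\}$ in operator norm, with $\delta\leq1$ and $|\mathcal A|\leq(5/\delta)^{p^2}$. The weights are $2^{-|S|}\binom n{|S|}^{-1}|\mathcal A|^{-1}$.

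(b) The estimator $\hat\theta^{L}$ uses steps 1–3 with $q=p$ and $T=\tau h$. It makes one pass through the curves and takes time $nm^{O(L)}$.

**Theorem 3.** Fix $\alpha_0,\alpha_1,B,\sigma,\eta$ and $L$. The constants $\tau$ and $\delta$ can be chosen so that, for all $m\geq m_0$, all $n$ and all $\alpha\in[\alpha_0,\alpha_1]$,

$$\mathcal E_\eta(\hat\theta^{\mathrm{EW}})\leq C(d+ne^{-cd}),\qquad \mathcal E_\eta(\hat\theta^{L})\leq C(d^L+nd^{-L}). \tag{11}$$

For both estimators, every curve in $\Theta_\alpha$, exceptional or not, has risk at most $C\rho$. The positive constants $C,c,m_0$ depend only on the fixed quantities.

Let $S$ be any set of curves in $\Theta_\alpha$, and let $\Sigma_S$ be the covariance of the empirical distribution of their effects. The risks (4) of its oracle average to $\mathcal R^*(\Sigma_S)$ over $S$. This gives the following result.

**Corollary 1.** Simultaneously for all such subgroups $S$, and whatever the other effects are,

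$$\frac1{|S|}\sum_{i\in S}\mathcal R_i(\hat\theta^L)\leq\mathcal R^*(\Sigma_S)+\Big(\eta+C\,\frac{d^L+nd^{-L}}{|S|}\Big)\rho.$$

The same holds for $\hat\theta^{\mathrm{EW}}$, with numerator $d+ne^{-cd}$.

When the oracle risk is of order $\rho$, as under the usual decay $\lambda_k\asymp k^{-(2\alpha+1)}$, the leading constant can therefore be made arbitrarily close to 1. For Gaussian subpopulations the comparison extends to all estimators, including non-linear ones.

**Corollary 2.** Let the effects be independent draws from $\sum_{j=1}^K\beta_jN(\mu_j,\Sigma_j)$. Suppose that each component satisfies $\mathbf E\sum_{k>l}\theta_k^2\leq B_0^2l^{-2\alpha}$ for all $l\geq1$. For any $\eta>0$, a suitable $\tau$ and all $m\geq m_0$,

$$\frac1n\sum_{i=1}^n\mathbf E\|\hat\theta_i^L-\theta_i\|^2\leq\sum_{j=1}^K\beta_j\mathcal R^*(\Sigma_j)+\Big\{\eta+CK\Big(\frac{d^L}n+\frac1{d^L}\Big)\Big\}\rho.$$

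The constants depend on the mixture only through $B_0$.

The first term is the Bayes risk when all parameters and all labels are revealed, so no estimator can improve on it. If $K\asymp d^\kappa$, take $L=\lfloor\kappa\rfloor+1$. Then $n\gg K^2d$ curves suffice to come within $\{\eta+o(1)\}\rho$ of that risk in polynomial time. No separation, eigengap or lower bound on the weights is required.

### 2.5. Statistical and computational limits

The first bound in (11) cannot be improved apart from its constants and the trivial bound $n$.

**Theorem 4.** There are $\eta_0,c>0$, depending only on $B$ and $\sigma$, such that, for $\eta\leq\eta_0$ and all large $m$, every estimator satisfies

$$\mathcal E_\eta(\hat\theta)\geq c\{\min(n,d)+n2^{-d}\}.$$

Thus the polynomial time estimator with $L=1$ has the optimal number of exceptions whenever $d\lesssim n\lesssim d^2$. For larger $n$, the second bound in (11) is at least of order $\sqrt n$. The following testing problem suggests why.

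Take $p=\lfloor c_0d\rfloor$, with $c_0>0$ sufficiently small, and observe

$$Z_i=(\zeta_i,\zeta_i')+N(0,I_{2p}/2),\qquad i=1,\ldots,n.$$

Under $\mathbf P_0$, all the $\zeta_i$ and $\zeta_i'$ are independent $N(0,I_p)$. Under $\mathbf P_1$, one Haar orthogonal matrix $O$ is drawn. Each index then joins a hidden subgroup independently with probability $s/n$, and members have $\zeta_i'=O\zeta_i$.

**Theorem 5.**

(a) Suppose that $m,s\to\infty$ and $\log n=o(d)$, and that $\eta$ is a sufficiently small constant. One call to an estimator with $\mathcal E_\eta\leq s/2$ yields a test of $\mathbf P_0$ against $\mathbf P_1$ with size $o(1)$ and power at least $1/6-o(1)$.

(b) Every polynomial $\psi$ in the data of degree at most $D$, where $D\geq1$, satisfies

$$(\mathbf E_1\psi-\mathbf E_0\psi)^2\leq\{\exp(s^2e^{\sqrt D}/n)-1\}\operatorname{var}_0(\psi).$$

If $s\leq n^{1/2-b}$ for some fixed $b>0$, the factor in part (b) tends to 0 for all $D=o(\log^2n)$. This is the behaviour of the planted clique problem below its conjectured computational threshold. Such bounds are commonly used as evidence of hardness (Kunisky *et al.*, 2019), but they do not prove it for all efficient algorithms.

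For $n\asymp d^\gamma$ with $\gamma\geq1$, theorems 4 and 5 point to the exponent $\max(1,\gamma/2)$ for the number of exceptions. Theorem 3 achieves $\min_L\max(L,\gamma-L)$ in polynomial time. These exponents agree for $\gamma\leq2$ and at every even integer, and they never differ by more than $1/2$.

## 3. Connection to functional data

For a common grid and Gaussian errors, an orthogonal transform reduces model (2) to the first $m$ co-ordinates of model (1), with loss measured on the grid. For random design we argue directly.

Let the $t_{ij}$ be independent and uniform on $[0,1]$. Let the errors be independent of the design and of each other, with a common sub-Gaussian law of mean 0 and variance $\sigma^2$. Use an orthonormal basis satisfying $\sup_t\sum_{k\leq l}\phi_k(t)^2\leq C_\phi l$ for all $l$, such as the trigonometric basis.

Divide the observations on each curve into three groups of size $m'=\lfloor\tau m\rfloor$ and a main group of size $m_1=m-3m'$. The first two groups give $V_{ik}$ and $W_{ik}$, as averages of $y_{ij}\phi_k(t_{ij})$. The same averages over the third group give a pilot series estimate $\bar f_i$ with $\lfloor\sqrt m\rfloor$ terms. From the main group, form

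$$X_{ik}=\langle\bar f_i,\phi_k\rangle+m_1^{-1}\sum_j\{y_{ij}-\bar f_i(t_{ij})\}\phi_k(t_{ij}).$$

Compute $\hat\theta^L$ from these three sequences, and put $\hat f_i=\sum_k\hat\theta_{ik}^L\phi_k$. No estimate of $\sigma^2$ is used.

**Theorem 6.** The conclusions of theorem 3 and corollary 1 for $\hat\theta^L$ hold in model (2), with $\Theta_\alpha$ restricted to curves satisfying $\|f_i\|_\infty\leq B$. The constants may also depend on $C_\phi$ and the error law.

The benchmark is still defined by (3) and (4). It is at least as demanding as the ideal version of the predictor of Yao *et al.* (2005), supplied with the subgroup's true mean and covariance. To see this, let $\Lambda$ be the diagonal matrix of non-zero eigenvalues of $\Sigma_S$, and let $\Psi$ hold the eigenfunctions evaluated at a curve's design points. Since $\mathbf E\Psi^{\mathrm T}\Psi=mI$, Jensen's inequality gives the familiar lower bound on that predictor's average risk,

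$$\mathbf E\operatorname{tr}\{(\Lambda^{-1}+\sigma^{-2}\Psi^{\mathrm T}\Psi)^{-1}\}\geq\mathcal R^*(\Sigma_S).$$

## 4. Potential application to other problems

The input in theorem 2 need not be a copy of the response. Consider multiresponse regression with fixed covariates $X_i\in\mathbb R^p$, where $\|X_i\|^2\leq p$, and responses $V_i\sim N(\theta_i,I_p)$. Suppose that $\theta_i=AX_i$ on an unknown set $S$, with $\|A\|\leq1$, and that the other means are arbitrary.

If $|S|\gg p^L+n/p^L$ and $T/p\to0$ sufficiently slowly, theorem 2 gives average squared error $o(p)$ on $S$. The raw responses have error $p$. No distributional assumption on the covariates is needed, and the conclusion holds for all such sets at once.

Three questions remain open. The first is whether order $d+\sqrt n$ exceptions can be attained efficiently between the even powers of $d$. The second is whether the tolerance $\eta\rho$ can be replaced, in polynomial time, by a fraction of the subgroup's own oracle risk when that risk is much smaller than $\rho$. The third concerns implementation: the programmes (7) are large, and we have not studied their numerical performance.

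## 5. Proofs

### 5.1. Proof of theorem 1

Condition on all the $X_j$ and on $V_1,\ldots,V_{i-1}$. As a function of $V_i$, the estimate (6) is smooth with bounded derivatives. Since $\nabla\log\hat\pi_i(G)=(a_i^G-\hat\theta_i)/(2v)$,

$$2v\operatorname{div}\hat\theta_i=\sum_G\hat\pi_i(G)\|a_i^G-\hat\theta_i\|^2.$$

Stein's unbiased risk estimate is therefore $\sum_G\hat\pi_i(G)\|V_i-a_i^G\|^2-pv$. If $i\in S_F$, the definition of $\hat\pi_i$ shows that this equals

$$\|V_i-a_i^F\|^2-pv+4v\log\frac{\hat\pi_i(F)}{\pi_i(F)}-4v\sum_G\hat\pi_i(G)\log\frac{\hat\pi_i(G)}{\pi_i(G)}.$$

The last sum is non-negative. Drop it, take expectations and sum over $i\in S_F$. The logarithms telescope to $\log\{w_n(F)/w_0(F)\}$. Each update preserves the total weight, so $w_n(F)\leq1$. ∎

### 5.2. Proof of lemma 1

Omit the index $i$. The polynomial $P(r)=\tilde{\mathbf E}\langle r,Ux\rangle^{2L}$ is non-negative, even and homogeneous. Its second derivative in direction $w$ is

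$$2L(2L-1)\,\tilde{\mathbf E}\big[\{\langle r,Ux\rangle^{L-1}\langle w,Ux\rangle\}^2\big]\geq0.$$

Hence $N=P^{1/(2L)}$ is the gauge of the symmetric convex set $\{P\leq1\}$, and is a seminorm. By linearity of $\tilde{\mathbf E}$,

$$\mathbf E_zP(z)=(2L-1)!!\,\tilde{\mathbf E}\|Ux\|^{2L}\leq L^L.$$

Jensen's inequality gives $\mathbf E_zN(z)^2\leq L$.

The remaining claims are immediate if $V=0$. Otherwise, the projection in step 2 satisfies

$$\langle\hat\theta,w\rangle\leq\langle\hat\theta,r\rangle\qquad\text{whenever }N(w)\leq T^{-1/2}\|V\|.$$

Taking $w=0$ and using $V=\hat\theta+r$, we obtain $0\leq\langle\hat\theta,r\rangle\leq\|V\|^2/4$ and $\|r\|\leq\|V\|$.

Put $b=T^{1/2}N(\xi)/\|V\|$. Taking $w=\xi/b'$ and letting $b'\downarrow b$ gives $\langle\hat\theta,\xi\rangle\leq b\langle\hat\theta,r\rangle$. Since $b-1\leq b^2/4$,

$$\langle\hat\theta,\xi-r\rangle\leq(b-1)\langle\hat\theta,r\rangle\leq TN(\xi)^2/16.$$

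Finally, $\hat\theta-\theta=\xi-r$, and convexity gives $\|\hat\theta-\theta\|^2-\|a-\theta\|^2\leq2\langle\xi-r,\hat\theta-a\rangle$. This proves (8). ∎

### 5.3. Proofs of lemma 2 and theorem 2

For $H\succ0$ and $M\succeq0$, expanding $\|H^{1/2}M^{1/2}-H^{-1/2}\|_F^2$ gives

$$2\operatorname{tr}(M^{1/2})-\operatorname{tr}(HM)\leq\operatorname{tr}(H^{-1}). \tag{12}$$

*The recursion is well defined.* Suppose that $H_{i-1}\succ0$. Inequality (12) with $H=H_{i-1}/2$ shows that the objective in (7) is coercive, so a minimizer exists.

Let $M^\circ$ be the moment matrix of the uniform distribution on $\{\|U\|_F=1\}$. It belongs to $\mathcal M_i$. It is positive definite because a non-zero symmetric tensor defines a non-zero polynomial. If $M$ is singular, then

$$\operatorname{tr}[\{(1-t)M+tM^\circ\}^{1/2}]\geq(1-t)^{1/2}\operatorname{tr}(M^{1/2})+\{t\lambda_{\min}(M^\circ)\}^{1/2}.$$

For small $t$ this perturbation lowers the objective. Thus $M_i\succ0$.

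Write $\omega=2T^{-L/2}$, so that $H_i=M_i^{-1/2}-g_ig_i^{\mathrm T}/\omega$. By step 2 and lemma 1,

$$g_i^{\mathrm T}M_ig_i=N_i(u_i)^{2L}\leq T^{-L},\qquad\|g_i\|\leq1.$$

The Cauchy–Schwarz inequality gives $g_i^{\mathrm T}M_i^{1/2}g_i\leq\omega/2$. Hence $H_i\succ0$, and the Sherman–Morrison formula yields

$$\operatorname{tr}(H_i^{-1})=\operatorname{tr}(M_i^{1/2})+\frac{g_i^{\mathrm T}M_ig_i}{\omega-g_i^{\mathrm T}M_i^{1/2}g_i}\leq\operatorname{tr}(M_i^{1/2})+\frac{2T^{-L}}\omega. \tag{13}$$

*The uniform bound.* Let $\|A\|\leq1$ and $M_A=A^{\otimes L}(A^{\otimes L})^{\mathrm T}$. This matrix belongs to every $\mathcal M_i$, and

$$\operatorname{tr}(M_A)=\|A\|_F^{2L}\leq p^L,\qquad g_i^{\mathrm T}M_Ag_i=\langle u_i,Ax_i\rangle^{2L}.$$

Define $\Delta_i=\operatorname{tr}(H_iM_A)+\operatorname{tr}(H_i^{-1})\geq0$. Optimality in (7) implies that

$$\operatorname{tr}\{(H_{i-1}-M_i^{-1/2})(M_A-M_i)\}\geq0.$$

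Rearranging and applying (12),

$$\operatorname{tr}(M_i^{-1/2}M_A)+\operatorname{tr}(M_i^{1/2})\leq\operatorname{tr}(H_{i-1}M_A)+2\operatorname{tr}(M_i^{1/2})-\operatorname{tr}(H_{i-1}M_i)\leq\Delta_{i-1}.$$

Together with (13), this gives

$$\Delta_i\leq\Delta_{i-1}+\omega^{-1}\{2T^{-L}-\langle u_i,Ax_i\rangle^{2L}\}.$$

Sum over $i$, and use $\Delta_n\geq0$ and $\Delta_0\leq q^{L/2}p^L+(pq)^Lq^{-L/2}=2p^Lq^{L/2}$. This proves lemma 2.

For theorem 2, put $\gamma_i=(\mathbf E\langle u_i,Ax_i\rangle^2)^{1/2}$. Lemma 2, scaling and Jensen's inequality give the bound on $\sum_i\gamma_i^{2L}$. Now take $a=AX_i$ in (8). Under condition 1, $\xi_i$ is independent of $(N_i,X_i)$, so

$$\mathbf EN_i(\xi_i)^2\leq Lv,\qquad\mathbf E\langle\xi_i,AX_i\rangle=0.$$

The remaining term is $2\|V_i\|\|X_i\|\langle u_i,Ax_i\rangle$. Apply the Cauchy–Schwarz inequality and the independence of $V_i$ and $X_i$. ∎

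### 5.4. Proofs of theorem 3 and corollary 2

The constants $C_0$ and $C_1$ below do not depend on $\tau$, whereas $C_\tau$ may. Terms $o(\rho)$ refer to $m\to\infty$ with $\tau$ fixed. They are uniform in $n$, $\alpha$, the effects and the competing rule.

*Selection.* Curve $i$ has $J=O(\log m)$ candidates $a_1,\ldots,a_J$, all independent of $W_i$. Fix $j$ and put

$$\Xi=\max_l|\langle W_i-\theta_i,a_l-a_j\rangle|/\|a_l-a_j\|.$$

Then $\mathbf E\Xi^2\leq Jv=o(\rho)$. The selection rule gives

$$\|\hat\theta_i-\theta_i\|^2-\|a_j-\theta_i\|^2\leq2\Xi\|\hat\theta_i-a_j\|\leq2\Xi(\|\hat\theta_i-\theta_i\|+\|a_j-\theta_i\|).$$

Consequently,

$$\mathcal R_i(\hat\theta)^{1/2}\leq\min_j(\mathbf E\|a_j-\theta_i\|^2)^{1/2}+2(Jv)^{1/2}. \tag{14}$$

Use the first candidate in (10), with cut-off $h'\in(d/2,d]$. For large $m$ and any $\theta_i\in l_2$,

$$\mathcal R_i(\hat\theta)\leq5\sigma^2\rho+2\sum_{k>h'}\theta_{ik}^2. \tag{15}$$

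From now on let $\theta_i\in\Theta_\alpha$. Then (15) is at most $C_0\rho$. By (14), $\mathcal R_i(\hat\theta)$ exceeds the smallest candidate risk by at most $o(\rho)$.

Fix a linear rule $(A,\mu)$. Only curves with $\mathcal R_i(A,\mu)\leq C_0\rho$ can be exceptions, so we restrict attention to these.

*Reduction to the middle block.* Take $h\in(\tau d/2,\tau d]$, so that $Qh\geq d/\tau$. The first and third blocks contribute at most $(2\sigma^2\tau+B^2\tau^{2\alpha})\rho$ to the risk of the second candidate in (10). Moreover,

$$\max(\mathbf E\|X_i^{(2)}\|^2,\mathbf E\|V_i^{(2)}\|^2)\leq B^2h^{-2\alpha}+pv\leq C_\tau\rho. \tag{16}$$

Write $A_{jl}$ for the blocks of $A$. Let $\Pi$ be the orthogonal projection on the span of $\mu^{(2)}$ and the columns of $A_{21}$. Set

$$A'=\Pi+(I-\Pi)A_{22}.$$

This matrix does not depend on $i$. It satisfies $\|A'\|\leq2$ and $\|A'\|_F^2\leq h+1+\|A\|_F^2$, and

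$$A'\theta_i^{(2)}-\theta_i^{(2)}=(I-\Pi)\{(A\theta_i+\mu-\theta_i)^{(2)}-A_{23}\theta_i^{(3)}\}.$$

It follows that

$$\begin{aligned}\mathbf E\|A'X_i^{(2)}-\theta_i^{(2)}\|^2&\leq(\|A\theta_i+\mu-\theta_i\|+\|\theta_i^{(3)}\|)^2+\frac{\varepsilon^2(h+1+\|A\|_F^2)}{1-2\tau}\\&\leq\mathcal R_i(A,\mu)+C_1(\tau+\tau^{\alpha_0})\rho.\end{aligned}$$

It now suffices to show that, apart from the number of curves stated in (11),

$$\mathbf E\|\tilde\theta_i-\theta_i^{(2)}\|^2\leq\mathbf E\|A'X_i^{(2)}-\theta_i^{(2)}\|^2+C_1\tau\rho. \tag{17}$$

Indeed, choosing first $\tau$ small and then $m_0$ large makes the total excess at most $\eta\rho$ for every curve satisfying (17).

*The polynomial time estimator.* Apply theorem 2 to $A'$. We have $LTv/8\leq L\sigma^2\tau\rho/8$. By (16), the last term in theorem 2 is at most $\tau\rho$ unless $\gamma_i>\tau/(2C_\tau)$. The number of such indices is at most

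$$(4C_\tau/\tau)^{2L}\,\Gamma\leq C(nd^{-L}+d^L),$$

because $p\asymp T\asymp d$.

*Exponential weights.* Take $\delta=\min\{1,\tau/(6C_\tau)\}$, and choose $A''\in\mathcal A$ within $\delta$ of $A'$. By (16), the middle block risks of $A'$ and $A''$ differ by at most $6\delta C_\tau\rho\leq\tau\rho$.

Let $S$ consist of the curves for which the risk of $\tilde\theta_i$ exceeds that of $A''$ by more than $\tau\rho$. Outside $S$, inequality (17) holds. If $s=|S|\geq1$, theorem 1 for the proposal $(S,A'')$ gives

$$\frac{s\tau^2d}{4\sigma^2}\leq p^2\log(5/\delta)+s\log(2en/s).$$

One of the two terms on the right is at least half the left-hand side. Thus either $s\leq Cd$ or $s\leq2en\exp\{-\tau^2d/(8\sigma^2)\}$. This proves theorem 3.

For corollary 2, observe that membership of $\Theta_\alpha$ was used only through the tail bounds at $h$, $Qh$ and $h'$. Call a curve regular if these three bounds hold with constant $B$. By Markov's inequality, a curve is irregular with probability at most $3B_0^2/B^2$.

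Every Gaussian vector $G$ satisfies $\mathbf E\|G\|^4\leq3(\mathbf E\|G\|^2)^2$. Hence (15) and the Cauchy–Schwarz inequality bound the contribution of irregular curves by $C'\rho/B$, with $C'$ free of $B$ and $\tau$. Choose $B$ to make this at most $\eta\rho/2$.

Now condition on the effects and labels. Apply the preceding argument, with tolerance $\eta/2$, to the Bayes rule of each component. At most $CK(d^L+nd^{-L})$ regular curves are exceptions for their own component's rule, and each has risk at most $C_0\rho$. Averaging completes the proof. ∎

### 5.5. Proof of theorem 4

Let $p=\lfloor d\rfloor$. Give the first $p$ co-ordinates of each effect independent uniform values $\pm Bm^{-1/2}$, and set the rest to 0. All these effects lie in $\Theta_\alpha$.

Project the estimates on the corresponding cube. The resulting risks $\mathcal R_i'$ are at most $\min\{\mathcal R_i(\hat\theta),4B^2p/m\}$. Under the prior, any guess of a sign errs with probability at least $\kappa=\Phi(-B/\sigma)$, where $\Phi$ is the standard normal distribution function. Each error costs at least $B^2/m$.

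Some configuration of effects therefore has $n^{-1}\sum_i\mathcal R_i'\geq\kappa B^2p/m$. By the upper bound on $\mathcal R_i'$, at least $\kappa n/8$ of its curves satisfy

$$\mathcal R_i(\hat\theta)\geq\kappa B^2p/(2m)\geq3\eta_0\rho,\qquad\eta_0=\kappa B^2/12.$$

Choose $\min(\lceil\kappa n/8\rceil,\lfloor\eta_0d/\sigma^2\rfloor)$ of these curves, and let $A$ be the projection on their span. Each has $\mathcal R_i(A,0)\leq\eta_0\rho$, and so is an exception.

Alternatively, at least $2^{-p}\kappa n/8$ of the curves with large risk share a common value $\mu$. They are exceptions for the rule $(0,\mu)$. The larger of the two counts gives the result. ∎

### 5.6. Proof of theorem 5

(a) Split $Z_i$ into two copies $Y_i'$ and $W_i'$, whose errors are independent with unit variance. Give the estimator $\varepsilon Y_i'$, padded with pure noise. This is model (1) with $\theta_i=\varepsilon(\zeta_i,\zeta_i',0,\ldots)$. Let $\hat\zeta_i$ be the first $2p$ co-ordinates of $\hat\theta_i/\varepsilon$. Reject if

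$$\min_i\|W_i'-\hat\zeta_i\|^2\leq2.95p.$$

Under $\mathbf P_0$, conditionally on the estimator's input, $W_i'\sim N(Y_i'/2,1.5I_{2p})$. Each squared distance is therefore stochastically at least $1.5\chi^2_{2p}$, and the size is at most $ne^{-cp}=o(1)$.

Under $\mathbf P_1$, with probability tending to 1, the subgroup has more than $s/2$ members and all of them satisfy $\|\theta_i\|^2\leq2.25p\varepsilon^2$. For small $c_0$ they lie in $\Theta_\alpha$. Let $A$ be $2/3$ times the projection on $\{(\zeta,O\zeta,0,\ldots):\zeta\in\mathbb R^p\}$. For members,

$$\mathcal R_i(A,0)=\|\theta_i\|^2/9+4p\varepsilon^2/9\leq0.7p\varepsilon^2.$$

Condition on the effects, the labels and $O$. Some member is not an exception, so for small $\eta$ its risk is at most $0.75p\varepsilon^2$. By Markov's inequality, its loss is at most $0.9p\varepsilon^2$ with probability at least $1/6$. On that event, independence of the noise in $W_i'$ gives $\|W_i'-\hat\zeta_i\|^2\leq2.9p+o_P(p)$.

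(b) Rescale the observations to be standard normal under $\mathbf P_0$. By Mehler's formula, a member's likelihood ratio given $O$ is

$$\sum_{j\geq0}(2/3)^j\ell_{O,j},\qquad\ell_{O,j}(a,b)=\sum_{|\nu|=j}\mathrm{He}_\nu(Oa)\,\mathrm{He}_\nu(b),$$

where the $\mathrm{He}_\nu$ are the orthonormal Hermite polynomials on $\mathbb R^p$. The function $\ell_{O,j}$ has pure Hermite degree $2j$. Moreover,

$$\mathbf E_0(\ell_{O,j}\ell_{O',j})=\chi_j(O'O^{\mathrm T}),$$

where $\chi_j$ is the character of the orthogonal group acting on homogeneous polynomials of degree $j$.

Expand the product over observations and average over $O$. The projection of the full likelihood ratio on polynomials of degree at most $D$ then has squared norm

$$\sum_{r=0}^n\binom nr\Big(\frac sn\Big)^{2r}\sum_{\substack{j_1,\ldots,j_r\geq1\\2(j_1+\cdots+j_r)\leq D}}(2/3)^{2(j_1+\cdots+j_r)}\,\mathbf E_O\prod_{l=1}^r\chi_{j_l}(O). \tag{18}$$

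The last expectation is the dimension of the space of orthogonally invariant polynomials in $r$ vectors with multidegree $(j_1,\ldots,j_r)$. By the first fundamental theorem of invariant theory (Weyl, 1939), every such invariant is a polynomial in the $R=r(r+1)/2$ inner products of the vectors.

Let $b_l$ be the number of monomials of degree $l$ in $R$ variables. Since $(2/3)^4<1/2$, for $r\ge1$ and $0<y\leq1$ the inner sum in (18) is at most

$$\sum_{l\leq D/4}b_l2^{-l}\leq y^{-D/4}(1-y/2)^{-R}\leq\exp\{(D/4)\log(1/y)+r^2y\}.$$

With $y=\min\{1,\sqrt D/(2r)\}$, this is at most $e^{r\sqrt D}$. Thus (18) is at most $\exp(s^2e^{\sqrt D}/n)$. Subtract the constant term 1 and apply the Cauchy–Schwarz inequality. ∎

### 5.7. Proof of theorem 6

Consider a curve with $\theta_i\in\Theta_\alpha$ and $\|f_i\|_\infty\leq B$. The sequences $X_i,V_i,W_i$ are unbiased. They are independent of each other and of the other curves' data. Also, $\operatorname{cov}(W_i)\preceq\{(B^2+\sigma^2)/m'\}I$, which suffices for the selection step.

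We next verify condition 1 on any middle block. Let $b_j$ be the vector with entries $y_{ij}\phi_k(t_{ij})$ for $k$ in that block, so that $V_i^{(2)}$ is the average of $m'$ such vectors. For any seminorm $N$, symmetrization and Jensen's inequality give

$$\mathbf EN(\xi_i)^2\leq2\pi\,\mathbf EN\Big(\frac1{m'}\sum_jz_jb_j\Big)^2\leq\frac{2\pi}{m'^2}\,\mathbf E\Big\|\sum_jb_jb_j^{\mathrm T}\Big\|\;\mathbf EN(z)^2,$$

where the $z_j$ are independent standard normal. The second inequality holds because increasing the covariance of a centred Gaussian vector increases the expectation of a convex function.

For independent positive semidefinite $p\times p$ matrices $G_j$, Tropp (2016) gives

$$\mathbf E\Big\|\sum_jG_j\Big\|\leq2\Big\|\sum_j\mathbf EG_j\Big\|+C\log(2p)\,\mathbf E\max_j\|G_j\|.$$

Here $\mathbf Eb_jb_j^{\mathrm T}\preceq(B^2+\sigma^2)I$ and $\mathbf E\max_j\|b_j\|^2\leq CQh\log m$. Since $h\leq m^{1/(2\alpha_0+1)}$, the second term is $o(m')$. For large $m$, condition 1 therefore holds with $v=C/(\tau m)$, where $C$ is free of $\tau$.

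Finally, the pilot satisfies

$$\mathbf E\|\bar f_i-f_i\|_{L^2}^2\leq C(\tau^{-1}m^{-1/2}+m^{-\alpha_0})=o(1).$$

The sequence $X_i$ is unbiased conditionally on the pilot. Its first $l$ co-ordinates have covariance $(\sigma^2/m_1)I+\Omega_l$, where $\Omega_l\succeq0$ and

$$\operatorname{tr}(\Omega_l)\leq C_\phi l\,\mathbf E\|\bar f_i-f_i\|_{L^2}^2/m_1=o(l/m).$$

The linear maps applied to $X_i$ in Section 5.4 have norm at most 2 and involve $O(d)$ co-ordinates. Thus $\Omega_l$ adds only $o(\rho)$ to their risks. Since $m_1\geq(1-3\tau)m$, that proof applies with $1-3\tau$ in place of $1-2\tau$ and with the new value of $v$. Lemma 2 holds for arbitrary data, so no condition on the other curves is needed. ∎
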